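# On Sensor Selection with Joint Regression: Beyond the Coverage Bounds of One-to-One Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—In link-based sensor selection, a budget $B$ limits which sensors are collected, and each remaining stream is regressed on a window of $w$ readings from one linked sensor. This one-to-one model is as hard as covering. The error reduction cannot be approximated beyond $1-1/e$, and a multiplicative bound on the error itself requires a budget factor logarithmic in the number of sensors. We show that both barriers fall if the algorithm may regress a stream on several selected sensors, while the benchmark remains the best one-to-one selection. For root mean-square error, we come within a factor $1+\varepsilon$ of the benchmark at cost $(\ln w+O(\ln\ln 3w+\ln(2/\varepsilon)))B$, however large the network is. Each stream uses at most $w$ sensors, and the leading term $\ln w$ is optimal unless P = NP. For the reduction in squared error, we stay within the budget and, by regressing on all selected sensors, obtain an expected ratio of $1-(1-\frac1{2w})^2e^{1/w-1}-\varepsilon$. Apart from $\varepsilon$, this ratio is $3/4$ for $w=1$ and exceeds $1-1/e$ for every $w$. Costs, importances and streams are arbitrary in both results.**

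## I. Introduction

Collecting a stream from a sensor consumes power and bandwidth. Since the streams in a network are related, it is natural to collect a few of them and reconstruct the rest. Aggarwal, Bar-Noy and Shamoun [1] formalized this task with an information network of virtual links. A link from one sensor to another means that the second stream may be regressed on the last $w$ readings of the first. They posed two formulations under a budget: minimize the total error, or maximize the reduction in error.

Both formulations appear to be settled by the theory of covering problems. For maximization, the ratio $1-1/e$ is attainable [2], and it is shown in [1] that it cannot be improved. For minimization, which measures the quality of the reconstruction directly, [1] gives no approximation guarantee. The general methods for non-metric median problems enlarge the budget by a factor logarithmic in the number $n$ of sensors [3], [4], [5]. A factor $\Omega(\log n)$ is necessary unless P = NP, because the links can encode set cover [6].

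These arguments treat the link errors as arbitrary numbers, and they require each stream to be predicted from a single sensor. However, regression errors are distances to $w$-dimensional subspaces, and once several streams have been collected, they can all be used for prediction. The goal of this paper is to determine what can be gained from these two facts. We keep the one-to-one optimum of [1] as the benchmark and allow the algorithm to use *joint regression* on several selected sensors. We obtain the following results.

**(1)** For minimization of root mean-square error, a deterministic algorithm comes within $1+\varepsilon$ of the benchmark with a budget factor of $\ln w+2\ln\ln 3w+2\ln(1/\varepsilon)+O(1)$ (Theorem 2). For a fixed window and accuracy, this factor is a constant. Each stream uses at most $w$ sensors within three links of it, and all but $\varepsilon n/w$ streams use at most one.

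**(2)** For maximization of the reduction in squared error, a randomized algorithm respects the budget and achieves the expected ratio $\rho_w-\varepsilon$, where

$$\rho_w=1-\Big(1-\frac1{2w}\Big)^2e^{1/w-1}>1-\frac1e \tag{1}$$

(Theorem 3). Here each stream is regressed on all selected sensors. We have $\rho_1=3/4$ and $\rho_2\approx0.659$, and the margin over $1-1/e$ is asymptotically $1/(4ew^2)$.

**(3)** Unless P = NP, joint regression is necessary. Even on a complete link network, one-to-one prediction needs a budget factor of about $w-1$ for the first result, and cannot exceed $1-1/e$ in the second (Theorem 1). With joint regression, the leading term $\ln w$ and the limit $1-1/e$ as $w\to\infty$ are optimal (Theorem 4).

This paper is organized as follows. Section II defines the problem, and Section III describes the geometry of link errors. Section IV contains the algorithms and the hardness results. Section V discusses related work, and Section VI concludes.

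## II. The Sensor Selection Problem

The sensors $V=\{1,\dots,n\}$ are the vertices of a directed graph of links. Let $\mathrm{In}(j)$ consist of $j$ and the sensors with a link to $j$. Sensor $j$ has a cost $c_j>0$, an importance $u_j\ge0$, and an error $q_j\geq 0$ that is paid if its stream is left unpredicted. The error of regressing stream $j$ on sensor $i$ is $p_{ij}$, with $p_{jj}=0$. A set $S$ is *feasible* if $c(S)=\sum_{i\in S}c_i\le B$, where $B>0$. The *one-to-one error* of stream $j$ is

$$e_j(S)=\min\Big\{q_j,\ \min_{i\in S\cap \mathrm{In}(j)}p_{ij}\Big\}.$$

In the minimization formulation, the benchmark is

$$\mathrm{OPT}_{\min}=\min_{S\text{ feasible}}\ \sum_j u_j\,e_j(S).$$

In the maximization formulation, we square the errors and take $q_j$ to be the error of the zero prediction. The benchmark is

$$\mathrm{OPT}_{\max}=\max_{S\text{ feasible}}\ \sum_j u_j\big(q_j^2-e_j(S)^2\big).$$

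For centered streams, this is the importance-weighted explained variance.

An algorithm outputs a set $S$ and predictions for the streams. It is *one-to-one* if it is charged the errors $e_j(S)$. It uses *joint regression* if a prediction may be a linear function of the windows of several sensors in $S$, which need not be linked to the stream. In that case it is charged the actual error of the prediction. All errors are measured on the given data.

## III. Link Error Modeling

Suppose that every stream has readings at times $1,\dots,t$, and let $N=t-w+1$. Let $f_j\in\mathbb R^N$ list the readings of sensor $j$ at times $w,\dots,t$. Let $U_i\subseteq\mathbb R^N$ be spanned by the $w$ vectors obtained by delaying stream $i$ by $0,\dots,w-1$ steps. We write $P_i$ for the orthogonal projection onto $U_i$, and $P_S$ for the orthogonal projection onto $\sum_{i\in S}U_i$.

The least-squares prediction of stream $j$ from sensor $i$ is $P_if_j$. Up to a common normalization, its root mean-square error is

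$$p_{ij}=\|f_j-P_if_j\|.$$

In the maximization formulation $q_j=\|f_j\|$, so a link reduces the squared error by $\|P_if_j\|^2$. Joint regression on all of $S$ achieves the total reduction

$$J(S)=\sum_j u_j\|P_Sf_j\|^2 .$$

Our algorithms use no property of windows other than $\dim U_i\le w$. The first consequence of this bound is that an unselected sensor can *relay* predictions among the streams to which it is linked.

**Lemma 1:** Let $i$ be a sensor and $L$ a set of streams with radii $r_j>0$ such that $p_{ij}\le r_j$ for all $j\in L$. In polynomial time, one can find $R\subseteq L$ with $|R|\le w$ and the following property. If every $k\in R$ has a prediction $\hat f_k$ with error at most $r_k$, then every $j\in L$ has a prediction with error at most $(4w+1)r_j$ that is a linear combination of the $\hat f_k$. This prediction is exact if the $\hat f_k$ are exact and $p_{ij}=0$ for all $j\in L$.

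*Proof:* Given finitely many vectors in a space of dimension at most $w$, one can find in polynomial time at most $w$ of them such that every given vector is a combination of these with coefficients in $[-2,2]$. Such a subset is an approximate barycentric spanner [7]. Apply this to the vectors $P_if_j/r_j$ for $j\in L$, and let $R$ index the spanner. For $j\in L$ we get

$$P_if_j=\sum_{k\in R}\alpha_k\frac{r_j}{r_k}P_if_k,\qquad|\alpha_k|\le2 .$$

Predict $f_j$ by $\sum_{k\in R}\alpha_k(r_j/r_k)\hat f_k$. The error is at most

$$p_{ij}+\sum_{k\in R}|\alpha_k|\frac{r_j}{r_k}\big(p_{ik}+\|f_k-\hat f_k\|\big),$$

which gives both claims. ■

## IV. Sensor Selection Algorithms

We first show that one-to-one prediction remains hard when the errors come from actual streams and all links are present. Our reductions use two kinds of sensors. *Set sensors* have cost 1 and importance 0. *Element sensors* have importance 1, $q_j=\|f_j\|$, and a cost too large for the algorithm to pay.

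**Theorem 1:** Fix $\delta>0$ and assume P ≠ NP. On complete link networks, no polynomial-time one-to-one algorithm achieves either of the following.

(a) For a fixed $w\ge3$: cost at most $(w-1-\delta)B$ and error within any finite factor of $\mathrm{OPT}_{\min}$.

(b) For a fixed $w\ge1$: a feasible set with reduction at least $(1-1/e+\delta)\,\mathrm{OPT}_{\max}$.

*Proof:* (a) Vertex cover in $w$-uniform hypergraphs is NP-hard to approximate within $w-1-\delta$ [8]. Let $t=3w$. Identify a polynomial in $z$ with the stream whose reading at time $w+\ell$ is the coefficient of $z^\ell$ and whose earlier readings are zero. Vertex $i$ becomes a set sensor with stream $z-i$. A hyperedge $e$ becomes an element sensor with stream $\prod_{i\in e}(z-i)$.

Then $U_i$ consists of the polynomials of degree at most $w$ that vanish at $i$. Hence $p_{ie}=0$ exactly when $i\in e$, and the selections with zero error are the vertex covers. Running the algorithm for every integer budget up to the number of vertices would approximate vertex cover within $w-1-\delta$.

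(b) Take a maximum coverage instance with sets $A_1,\dots,A_m$, and let $t=w(m+1)$. Set sensor $i$ is a unit impulse at time $wi$. Element sensor $j$ is the sum of the impulses of the sets containing $j$. Then $\|P_if_j\|^2$ is 1 if $j\in A_i$ and 0 otherwise. The objective is therefore the coverage, which is NP-hard to approximate within $1-1/e+\delta$ [9]. ■

We now give two algorithms that overcome these bounds. Both start from a relaxation of the integer programs in [1].

### A. Linear Programming Formulation

The variable $y_i$ represents the selection of sensor $i$, and $x_{ij}$ represents its use for stream $j$.

For minimization, we ignore streams of importance zero as targets. For every other stream we multiply the target vector $f_j$ and the error $q_j$ by $u_j$, leaving $U_j$ unchanged. We may thus assume that all targets have importance 1. We add a dummy sensor $0$ of cost zero, which is always selected and has $p_{0j}=q_j$. With $i$ ranging over $\mathrm{In}(j)\cup\{0\}$ for each target $j$, the relaxation is

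$$\begin{aligned}\text{Minimize }&\sum_{i,j}p_{ij}x_{ij}\\ \text{subj. to: }&\sum_ix_{ij}=1,\quad 0\le x_{ij}\le y_i\le1,\quad\sum_ic_iy_i\le B,\quad y_i=0\text{ if }c_i>B .\end{aligned}\tag{2}$$

Its value $\Lambda$ is at most $\mathrm{OPT}_{\min}$. We use the $p_{ij}$ only as upper bounds on the link errors. They may therefore be rounded up to rational numbers, with a loss that is absorbed into $\varepsilon$.

For maximization, we will specify a set of allowed sensors and normalized costs $\kappa_i$. With $i$ ranging over the allowed sensors in $\mathrm{In}(j)$, the relaxation is

$$\begin{aligned}\text{Maximize }&\sum_{i,j}u_j\|P_if_j\|^2x_{ij}\\ \text{subj. to: }&\sum_ix_{ij}\le1,\quad0\le x_{ij}\le y_i\le1,\quad\sum_i\kappa_iy_i\le1 .\end{aligned}\tag{3}$$

### B. Greedy Approximation Algorithm for Minimization

By Lemma 1, covering $w$ streams suffices to take care of all streams that are close to a given sensor. The algorithm exploits this in rounds, and the fractional cost that remains falls geometrically from one round to the next.

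Fix $0<\varepsilon\le1$ and let $\delta=1/\lceil4\ln(3w)/\varepsilon\rceil$, so that $\delta\le\varepsilon/4$. Solve (2). Let $\Lambda_0=\Lambda$ if $\Lambda>0$, and $\Lambda_0=1$ otherwise. Following the filtering method of [3], define

$$r_j=\frac1\delta\Big(\sum_ip_{ij}x_{ij}+\frac{\Lambda_0}n\Big),\qquad F_j=\{i:\ x_{ij}>0,\ p_{ij}\le r_j\}.$$

Markov's inequality and the definition of $r_j$ give

$$\sum_{i\in F_j}y_i\ge1-\delta,\qquad\sum_jr_j\le\frac{2\Lambda_0}\delta. \tag{4}$$

A stream $j$ is *covered* by $S$ if $F_j$ meets $S\cup\{0\}$. Let $\nu(S)$ be the number of uncovered targets. The *truncated error* is

$$\Delta(S)=\sum_jg_j(S),\qquad g_j(S)=\min\{(4w+1)r_j,\ e_j(S)\}.$$

The algorithm maintains *active* sensors and *open* streams. At the start of a round, let $\beta=\sum_{i\text{ active}}c_iy_i$. For each active $i$, let $R_i$ be the set given by Lemma 1 for the open streams $j$ with $i\in F_j$. Define

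$$\Phi(S)=\sum_{i\text{ active}}c_iy_i\cdot\big|\{k\in R_i:\ k\text{ is not covered by }S\}\big|\ \le\ w\beta .$$

The first round must also control the error and the number of uncovered streams. It uses the potential

$$\Psi(S)=\frac{\Delta(S)}{\Lambda_0}-1-2\delta+\Phi_1(S),\qquad\text{where}\quad\Phi_1(S)=\frac{\Phi(S)}{\delta B}+\frac{2w}{\varepsilon n}\nu(S).$$

A *greedy step* for a potential adds the active sensor with the largest decrease in that potential per unit cost. The algorithm is shown in Figure 1.

```
Algorithm RelaySelect
begin
  Solve (2) and compute r_j and F_j;
  S = {};  Active = {i ≠ 0 : y_i > 0};  Open = {j : 0 ∉ F_j};
  repeat
    Compute β and the sets R_i;
    if this is the first round
      then take greedy steps for Ψ while Ψ(S) > δ
      else take greedy steps for Φ while Φ(S) > 2δβ;
    for each active i such that all of R_i is covered do
      give every open j with i ∈ F_j its relayed prediction
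        (Lemma 1), and remove j from Open;
      remove i from Active;
  until Open is empty;
  Give each covered stream its best one-to-one option, and each
    other stream the better of that and its relayed prediction;
end
```
Fig. 1. Greedy selection with relayed predictions

**Theorem 2:** For all $w\ge1$ and $0<\varepsilon\le1$, RelaySelect runs in deterministic polynomial time and has the following properties.

(a) Its cost is at most $\big(\ln w+2\ln\ln3w+2\ln(1/\varepsilon)+O(1)\big)B$.

(b) Its total weighted error is at most $(1+\varepsilon)\,\mathrm{OPT}_{\min}$.

(c) Each prediction uses at most $w$ selected sensors, all within three links of the stream if directions are ignored. All but at most $\varepsilon n/w$ streams use a one-to-one option, that is, a single link, their own readings, or no prediction.

*Proof:* Whenever a sensor $i$ is deactivated, every open stream $j$ with $i\in F_j$ is closed. Hence $F_j$ consists of active sensors as long as $j$ is open.

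Write $\partial_i$ for the decrease in a function when $i$ is added to $S$. An uncovered stream $k$ becomes covered when any member of $F_k$ is added. By (4),

$$\sum_{i\text{ active}}y_i\,\partial_i\Phi\ge(1-\delta)\Phi. \tag{5}$$

In the first round the same inequality holds for $\nu$, and hence for $\Phi_1$.

*The first round.* Since $g_j\le p_{0j}$ and $x_{ij}\le y_i$,

$$\sum_{i\ne0}y_i\,\partial_ig_j=\sum_{i\in\mathrm{In}(j)}y_i\,(g_j-p_{ij})_+\ \ge\ g_j-\sum_ix_{ij}p_{ij}.$$

Summing over $j$ gives $\sum_iy_i\partial_i\Delta\ge\Delta-\Lambda_0$. Since $\Phi_1\le\Psi+1+2\delta$, we obtain

$$\sum_iy_i\,\partial_i\Psi\ \ge\ \Psi+2\delta-\delta\Phi_1\ \ge\ (1-\delta)\Psi .$$

As $\sum_ic_iy_i\le B$, the sensor added in a greedy step satisfies

$$c_i\le\frac B{1-\delta}\cdot\frac{\partial_i\Psi}\Psi .$$

By (4),

$$\Psi(\emptyset)\le\frac{2(4w+1)}\delta+\frac w\delta+\frac{2w}\varepsilon\le\frac{12w}\delta .$$

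Every step except the last leaves $\Psi>\delta$. For such a step, $\partial_i\Psi/\Psi$ is at most the decrease in $\ln\Psi$. The last step costs at most $B$, because $y_i>0$. With $\ell=\ln(12w/\delta^2)$, the round therefore costs at most $B+B\ell/(1-\delta)$.

At the end of the round, $\Delta/\Lambda_0+\Phi_1\le1+3\delta\le1+\varepsilon\le2$. Consequently,

$$\Delta\le(1+\varepsilon)\Lambda_0,\qquad\nu\le\varepsilon n/w,\qquad\Phi\le2\delta B. \tag{6}$$

The first two bounds persist as $S$ grows.

*Later rounds.* By (5), each greedy step costs at most $\frac\beta{1-\delta}\cdot\frac{\partial_i\Phi}{\Phi}$. We have $\Phi\le w\beta$ initially, and $\partial_i\Phi/\Phi\le1$ in the last step. The round therefore costs at most

$$\frac\beta{1-\delta}\Big(1+\ln\frac w{2\delta}\Big)\le\frac{\beta\ell}{1-\delta}.$$

A sensor that stays active after a round has an uncovered member of $R_i$. Thus the next value of $\beta$ is at most the final value of $\Phi$. In round $h+1$ we consequently have $\beta\le(2\delta)^hB$. Each later round deactivates at least one sensor, so there are at most $n+1$ rounds. The total cost is at most

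$$B+\frac{B\ell}{(1-\delta)(1-2\delta)}=(\ell+O(1))B,$$

because $\delta\ell=O(1)$. This proves (a).

*Predictions.* A covered stream has a one-to-one option with error at most $r_j$, so its error is $g_j(S)$. An uncovered stream $j$ was open initially and was closed by some $i\in F_j$. At that time each $k\in R_i$ was covered. Since $k$ was open, $0\notin F_k$, so $k$ had a prediction with error at most $r_k$ from a selected sensor $\sigma(k)\in F_k$. Lemma 1 gives $j$ a prediction with error at most $(4w+1)r_j$. Its final error is thus at most $g_j(S)$.

If $\Lambda>0$, then (b) follows from (6). If $\Lambda=0$, every option in every $F_j$ has zero error, and by Lemma 1 the total error is zero. Finally, a relayed prediction uses only the sensors $\sigma(k)$ for $k\in R_i$, which are reached along the paths $j\leftarrow i\to k\leftarrow\sigma(k)$. Together with (6), this proves (c). ■

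The algorithm computes regressions only along the given links, so it retains the saving that motivated the link model. By (c), its predictions use at most $(1+\varepsilon)n$ sensor–stream pairs in total.

### C. Determinantal Rounding for Maximization

Independent rounding of (3) loses a factor $1-1/e$ because it may select several sensors for one stream and none for another. We instead use a distribution under which similar sensors repel each other. Two useful sensors are then either similar, and less likely to be chosen together, or dissimilar, and more useful together than alone. In this subsection we count arithmetic operations on real numbers.

Consider a finite family of vectors, called *items*. Let $\Omega=\sum_ggg^\top$ be the sum over all items, and let $K=(I+\Omega)^{-1}$. The *determinantal distribution* chooses a subfamily $T$ with probability $\det\mathrm{Gram}(T)/\det(I+\Omega)$. It can be sampled in polynomial time [10]. Let $\Pi_T$ be the orthogonal projection onto the span of $T$. The following facts are known [10], [11], and we include the short proofs.

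**Lemma 2:** Let $s_g\ge0$ be a number for each item.

(a) $\Pr[g\in T]=g^\top Kg$, and

$$\mathbb E\prod_{g\in T}s_g=\frac{\det(I+\sum_gs_ggg^\top)}{\det(I+\Omega)}\le\exp\Big(\sum_g(s_g-1)\,g^\top Kg\Big).$$

(b) Reweighting the probability of $T$ by $\prod_{g\in T}s_g$ gives the determinantal distribution of the items $\sqrt{s_g}\,g$.

(c) $\mathbb E\,\Pi_T=I-K$.

*Proof:* The identity in (a) is the Cauchy–Binet formula, and differentiating it gives $\Pr[g\in T]$. The inequality follows from $\det(I+X)\le e^{\mathrm{tr}X}$ for symmetric $X\succeq-I$. Part (b) is immediate from the definition.

For (c), we have $\det\mathrm{Gram}(T\cup\{v\})=\det\mathrm{Gram}(T)\,\|v-\Pi_Tv\|^2$. The sum of the left side over $T$ is

$$\det(I+\Omega+vv^\top)-\det(I+\Omega)=\det(I+\Omega)\,v^\top Kv .$$

Hence $\mathbb E\|v-\Pi_Tv\|^2=v^\top Kv$ for every $v$. ■

Fix $0<\eta\le1/8$, and put $\theta=1/w$ and $\theta'=\theta/(1+\eta)$. Sensors with $y_i=0$ are omitted. We first scale the subspaces so that each direction of $U_i$ receives a share of about $\theta y_i$.

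**Lemma 3:** Given $y_i\in(0,1)$, one can compute positive semidefinite matrices $W_i$ with range in $U_i$, in time polynomial in $n$, $t$ and $1/\eta$, such that $K=(I+\sum_iW_i)^{-1}$ satisfies

$$\mathrm{tr}(KW_i)\le y_i,\qquad W_i\succeq\frac{\theta'y_i}{b^\top Kb+\eta}\,bb^\top\quad\text{for every unit vector }b\in U_i. \tag{7}$$

*Proof:* Let the columns of $Q_i$ be an orthonormal basis of $U_i$. Start from $Z_i=\theta'y_iI$, and repeatedly replace all $Z_i$ by

$$Z_i^+=\theta y_i\,(Q_i^\top KQ_i+\eta I)^{-1},\qquad\text{where } K=\Big(I+\sum_kQ_kZ_kQ_k^\top\Big)^{-1}.$$

The update preserves the semidefinite order, and the first update increases every $Z_i$ because $K\preceq I$. The iterates therefore increase. They are bounded by $(\theta y_i/\eta)I$, so $\sum_i\ln\det Z_i$ grows by at most $nw\ln(1+1/\eta)$ in total.

This sum grows by at least $\ln(1+\eta)$ in any step where $Z_i^+\preceq(1+\eta)Z_i$ fails for some $i$. After polynomially many steps, we thus have $Z_i\preceq Z_i^+\preceq(1+\eta)Z_i$ for all $i$.

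Set $W_i=Q_iZ_iQ_i^\top$. Then $\mathrm{tr}(KW_i)\le\mathrm{tr}(Z_i^+Q_i^\top KQ_i)\le\theta y_i\dim U_i\le y_i$. The second claim follows from $Z_i\succeq Z_i^+/(1+\eta)$ and the Cauchy–Schwarz inequality $X^{-1}\succeq aa^\top/(a^\top Xa)$, applied to $X=Q_i^\top KQ_i+\eta I$ and $a=Q_i^\top b$. ■

To make the first bound in (7) an equality, extend $\mathbb R^N$ by one new coordinate $\mathbf e_i$ per sensor. Add $\zeta_i\mathbf e_i\mathbf e_i^\top$ to $W_i$, where $\zeta_i/(1+\zeta_i)=y_i-\mathrm{tr}(KW_i)$. This does not change $K$ on $\mathbb R^N$. From now on $W_i$ and $K$ denote the extended matrices. They satisfy (7) with $\mathrm{tr}(KW_i)=y_i$.

The rounding proceeds as follows. Write each $W_i$ as a sum of terms $gg^\top$, where each $g$ lies in $U_i$ or is parallel to $\mathbf e_i$. These vectors are the items of sensor $i$. Draw $T$ from the determinantal distribution of all items. Let $n_i$ be the number of items of $i$ in $T$, and select $S=\{i:n_i\ge1\}$. Then $\|\Pi_Tv\|\le\|P_Sv\|$ for all $v\in\mathbb R^N$.

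By Lemma 2(a), the generating function of the counts $(n_i)$ is

$$\mathbb E\prod_is_i^{n_i}=\frac{\det(I+\sum_is_iW_i)}{\det(I+\sum_iW_i)} .$$

Thus *the distribution of the counts does not depend on how the $W_i$ are decomposed*. In the analysis we may choose a different decomposition for each stream.

The next inequality is the source of the gain over independent rounding.

**Lemma 4:** Let $b_i$ be unit vectors, and let $x_i\ge0$ with $\sum_ix_i\le1$. Suppose that $\Omega'\succeq0$ and $K'=(I+\Omega')^{-1}$ satisfy

$$\Omega'\succeq\sum_i\frac{\theta'x_i}{b_i^\top K'b_i+\eta}\,b_ib_i^\top .$$

Then, for every $v$,

$$v^\top(I-K')v\ \ge\ \gamma\sum_ix_i\langle b_i,v\rangle^2,\qquad\text{where }\gamma=\frac{\theta'-\theta'^2/4}{1+\eta}.$$

*Proof:* Let $G=I-K'$ and $D=\theta'K'+G^2$. These matrices commute with $K'$, and $\Omega'=GK'^{-1}$. Write

$$v=v_1+G^{1/2}v_2,\qquad v_1=\theta'K'D^{-1}v,\qquad v_2=G^{3/2}D^{-1}v .$$

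Put $k_i=b_i^\top K'b_i$, so that $\|G^{1/2}b_i\|^2=1-k_i$. By Cauchy–Schwarz,

$$\langle b_i,v\rangle^2\le\Big(|\langle b_i,v_1\rangle|+\sqrt{1-k_i}\,\|v_2\|\Big)^2\le(1+\eta)\Big(\frac{\langle b_i,v_1\rangle^2}{k_i+\eta}+\|v_2\|^2\Big).$$

Multiply by $x_i$, sum, and apply the hypothesis. This gives

$$\frac1{1+\eta}\sum_ix_i\langle b_i,v\rangle^2\le\frac{v_1^\top\Omega'v_1}{\theta'}+\|v_2\|^2=v^\top(\theta'K'G+G^3)D^{-2}v=v^\top GD^{-1}v .$$

An eigenvalue $\mu$ of $G$ corresponds to the eigenvalue $\theta'(1-\mu)+\mu^2\ge\theta'-\theta'^2/4$ of $D$. The claim follows. ■

**Lemma 5:** Suppose that $0\le\kappa_i\le\eta^4$ and $\sum_i\kappa_iy_i\le1-\eta$. Let $\mathcal F$ be the event $\sum_i\kappa_in_i\le1$. For every $v\in\mathbb R^N$ and all $x_i\in[0,y_i]$ with $\sum_ix_i\le1$,

$$\mathbb E\big[\|P_Sv\|^2\,\mathbf 1_{\mathcal F}\big]\ \ge\ (\rho_w-6\eta)\sum_ix_i\|P_iv\|^2 .$$

*Proof:* Let $a_i=\|P_iv\|^2$ and $\bar a=\sum_ix_ia_i$. We may assume that $x_i=0$ whenever $a_i=0$. For $x_i>0$, put

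$$b_i=\frac{P_iv}{\|P_iv\|},\qquad z_i=\frac{\theta'x_i}{b_i^\top Kb_i+\eta}.$$

By (7), we can decompose $W_i$ into three groups of items:

- one *lead* item $\sqrt{z_i}\,b_i$;
- *spare* items that decompose $(x_i/y_i)W_i-z_ib_ib_i^\top$;
- further items that decompose $(1-x_i/y_i)W_i$.

The inclusion probabilities of the spare items of $i$ sum to

$$m_i=x_i-z_i\,b_i^\top Kb_i\in[(1-\theta)x_i,\ x_i].$$

Let $\lambda=\gamma\bar a$. Let $M$ be the largest $a_i$ over the sensors that have $a_i>\lambda$ and a spare item in $T$, with $M=0$ if there is no such sensor. Then

$$Y=\max\{M,\|\Pi_Tv\|^2\}\le\|P_Sv\|^2 .$$

*The expected value of $Y$.* Conditioning on $M=0$ deletes certain spare items. By Lemma 2(b), the conditional distribution is determinantal, with a matrix $\Omega'\preceq\sum_iW_i$ that still includes all lead items. Since $K'\succeq K$, the hypothesis of Lemma 4 holds. Together with Lemma 2(c), this gives $\mathbb E[\|\Pi_Tv\|^2\mid M=0]\ge\lambda$. As $M>\lambda$ whenever $M\ne0$, we obtain

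$$\mathbb EY\ge\lambda+\mathbb E(M-\lambda)_+ .$$

For $\tau\ge\lambda$, apply Lemma 2(a) with $s_g=0$ on the spare items of the sensors with $a_i>\tau$, and $s_g=1$ elsewhere. By concavity,

$$\Pr[M>\tau]\ge1-\exp\Big(-(1-\theta)\sum_{i:\,a_i>\tau}x_i\Big)\ge(1-e^{\theta-1})\sum_{i:\,a_i>\tau}x_i .$$

Integrate over $\tau\ge\lambda$, and use $\sum_ix_i(a_i-\lambda)_+\ge\bar a-\lambda$. Since $\gamma\ge\theta-\theta^2/4-2\eta$, we get

$$\mathbb EY\ge\big(1-e^{\theta-1}(1-\gamma)\big)\bar a\ge(\rho_w-2\eta)\bar a. \tag{8}$$

*The contribution of infeasible samples.* Let $h=\eta^{-3}$, and give each item of sensor $i$ the weight $s_g=e^{h\kappa_i}\in[1,2]$. Let $X=e^{-h}\prod_{g\in T}s_g$, so that $\mathbf 1_{\neg\mathcal F}\le X$. Since $h\kappa_i\le\eta$, we have $e^{h\kappa_i}-1\le(1+\eta)h\kappa_i$. Lemma 2(a) then gives

$$\mathbb EX\le e^{-h+h(1+\eta)(1-\eta)}=e^{-1/\eta}\le\eta .$$

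Reweighting by $X$ replaces $\Omega=\sum_iW_i$ by a matrix $\Omega_s$ with $\Omega\preceq\Omega_s\preceq2\Omega$. Its matrix $K_s=(I+\Omega_s)^{-1}$ satisfies $K_s\preceq K$ and

$$I-K_s\preceq I-(I+2\Omega)^{-1}\preceq2(I-K).$$

By Lemma 2, the reweighting therefore at most doubles each inclusion probability, and at most doubles the expectation of $\|\Pi_Tv\|^2$. Bounding $M$ by the sum of $a_i$ over all spare items in $T$, we obtain

$$\mathbb E[Y\mathbf 1_{\neg\mathcal F}]\le\mathbb E[MX]+\mathbb E\big[\|\Pi_Tv\|^2X\big]\le2\eta\sum_ia_im_i+2\eta\,\mathbb EY .$$

By (8), $\mathbb E[Y\mathbf 1_{\mathcal F}]\ge(1-2\eta)\,\mathbb EY-2\eta\bar a\ge(\rho_w-6\eta)\bar a$. ■

It remains to handle expensive sensors. We use partial enumeration as in [12]. The algorithm is shown in Figure 2.

```
Algorithm DeterminantalSelect
begin
  η = ε/8;
  for each feasible set H of at most ⌈η^(-5)⌉ sensors do
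    B' = B − c(H);
    Allow each i ∈ H, with κ_i = 0;
    Allow each i ∉ H with c_i ≤ η^4·B', with κ_i = c_i/B';
    Solve (3), and multiply the solution by 1 − η;
    Compute the W_i, draw T, and form S;
    if Σ κ_i·n_i > 1 then S = {};
  return the set S with the largest J(S);
end
```
Fig. 2. Selection by determinantal rounding

**Theorem 3:** For every fixed $0<\varepsilon\le1$, DeterminantalSelect uses a number of arithmetic operations polynomial in the input size. For every $w\ge1$, it returns a feasible set $S$ with

$$\mathbb E\,J(S)\ge(\rho_w-\varepsilon)\,\mathrm{OPT}_{\max}.$$

*Proof:* Every nonempty candidate costs at most $c(H)+B'=B$.

The one-to-one objective is monotone and submodular. Order an optimal set greedily by marginal gain, and let $H$ consist of its first $\lceil\eta^{-5}\rceil$ members, or all of them if there are fewer. Every remaining member has marginal gain at most $\eta^5\,\mathrm{OPT}_{\max}$ over $H$. At most $\eta^{-4}$ of the remaining members cost more than $\eta^4B'$. By submodularity, deleting these loses at most $\eta\,\mathrm{OPT}_{\max}$.

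For this $H$, the scaled solution of (3) thus has value at least $(1-\eta)^2\,\mathrm{OPT}_{\max}$. Apply Lemma 5 to each stream, with $v=f_j$ and $x_i=x_{ij}$, and sum with weights $u_j$. The expected value of this candidate is at least $(\rho_w-8\eta)\,\mathrm{OPT}_{\max}$. ■

The strict inequality in (1) follows from $1-\frac1{2w}<e^{-1/(2w)}$. For every window length, a sufficiently small $\varepsilon$ therefore takes Theorem 3 past the bound of Theorem 1(b).

### D. Limits of Joint Regression

The dependence on $w$ cannot be removed from either result. We use two known facts. First, set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$ [13]. Second, for every $\delta>0$ there is a constant $d$ such that the following is NP-hard for sets of size at most $d$: distinguish instances in which $k$ sets cover all elements from instances in which any $k$ sets cover at most a fraction $1-1/e+\delta$ [9], [14].

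**Theorem 4:** Assume P ≠ NP. The following hold for polynomial-time algorithms on complete link networks, even if every stream may be regressed on all selected sensors.

(a) There is a constant $C$ such that, for every sufficiently large fixed $w$, no algorithm has cost at most $(\ln w-C\ln\ln w)B$ and error within a finite factor of $\mathrm{OPT}_{\min}$.

(b) For every $\delta>0$ and every sufficiently large fixed $w$, no algorithm always returns a feasible $S$ with $J(S)\ge(1-1/e+\delta)\,\mathrm{OPT}_{\max}$.

*Proof:* Take a set system on $m$ elements with sets of size at most $d=\lfloor w/2\rfloor$. We may assume that $m$ is large. Let $N=m^3$ and $\omega_j=\arccos(j/(2m))$. Element sensor $j$ reads $\cos(\omega_j\tau)$ at time $\tau$. By the Chebyshev recurrence, these readings are rational numbers of polynomial length. The sensor of a set $A$ reads $\sum_{j\in A}\cos(\omega_j\tau)$.

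Let $E_j\subseteq\mathbb R^N$ be spanned by the sequences $\cos(\omega_j\tau)$ and $\sin(\omega_j\tau)$. The $2m$ frequencies $\pm\omega_j$ are at least $1/(2m)$ apart modulo $2\pi$. Summing geometric series shows that the corresponding normalized complex exponentials have pairwise inner products $O(m/N)$. Their Gram matrix is thus within $O(1/m)$ of the identity in operator norm. It follows that the spaces $E_j$ are independent, that $\|f_j\|^2=(1+o(1))N/2$, and that the projection of $f_j$ onto $\sum_{l\ne j}E_l$ has squared norm $o(N)$, uniformly in $j$.

In the basis of exponentials, the $w$ delays of the stream of $A$ form a $w\times2|A|$ Vandermonde matrix with distinct nodes. Since $w\ge2|A|$, they span $\sum_{j\in A}E_j$.

An element in a selected set is therefore predicted exactly by a single link. An element in no selected set has positive error under joint regression, and only an $o(1)$ fraction of its squared norm is explained. Hence the selections with zero error are the set covers, and trying every integer budget proves (a). Also, $2J(S)/N$ equals the number of covered elements up to an additive $o(m)$, and the same holds for the one-to-one objective. The second hardness fact, applied with $\delta/2$, proves (b). ■

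## V. Related Work

The model and the integer programs are due to [1]. Jiang, Bigot and Maabout [15] study sensor selection for network time series with more flexible reconstruction methods. For the one-to-one maximization objective, partial enumeration attains the optimal ratio $1-1/e$ [2]. Greedy guarantees for the joint objective, such as those of Das and Kempe [16], depend on a submodularity ratio or on eigenvalues of the covariance matrix. Theorem 3 has no such dependence, but it compares with the one-to-one optimum. Some restriction of the benchmark is needed, since competing with the best joint selection includes sparse regression. That problem remains hard, under a standard complexity assumption, even when the number of selected variables may grow by any constant or polylogarithmic factor [17].

The one-to-one minimization problem is a non-metric median problem. Lin and Vitter [3] introduced filtering. Young [4] obtained error ratio $1+\varepsilon$ with budget factor $1+\ln(n+n/\varepsilon)$, and our analysis of the first round follows his greedy approach. For $k$ sensors of unit cost, he recently obtained the factor $1+2\ln(n/k)$ with no loss in error [5]. When all predictions are exact, a factor $1+\ln w$ follows by applying Wolsey's theorem on submodular cover [18] to the rank of the covered streams. That argument does not control how errors are amplified in linear combinations. Theorem 2 controls this with barycentric spanners [7], for arbitrary errors and with local predictions. Bicriteria algorithms for projective clustering [19] also approximate points by low-dimensional subspaces, but they choose the subspaces freely and do not have individual costs.

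Determinantal sampling for column subset selection goes back to Deshpande, Rademacher, Vempala and Wang [20]. The expected projection formula appears in the work of Dereziński, Khanna and Mahoney [11]. Related distributions have been used to round relaxations for the traveling salesman problem [21] and for experimental design [22]. The scaling in Lemma 3 is a regularized block version of Forster's transformation [23]. To our knowledge, the comparison with a one-to-one assignment in Lemmas 4 and 5 is new.

## VI. Conclusion

We studied sensor selection when the selected streams may be used jointly and the benchmark is the best one-to-one selection. In this setting, the window length determines the approximability. The budget factor needed for near-optimal root mean-square error is $(1+o(1))\ln w$ for fixed accuracy, regardless of the size of the network. The reduction in squared error can be approximated beyond $1-1/e$ for every $w$, and to within $3/4-\varepsilon$ for $w=1$. We have not shown that $\rho_w$ is optimal for any fixed $w$. It also remains open whether the same ratio can be reached with predictions that use only a few sensors each.

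## References

[1] C. C. Aggarwal, A. Bar-Noy, and S. Shamoun, "On sensor selection in linked information networks," in *DCOSS*, 2011.

[2] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, vol. 32, 2004.

[3] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *STOC*, 1992.

[4] N. E. Young, "K-medians, facility location, and the Chernoff–Wald bound," in *SODA*, 2000.

[5] N. E. Young, "An improved approximation algorithm for k-median," arXiv:2511.12230, 2025.

[6] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.

[7] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[8] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005.

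[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[10] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Found. Trends Mach. Learn.*, vol. 5, 2012.

[11] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *NeurIPS*, 2020.

[12] A. Kulik, H. Shachnai, and T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, vol. 38, 2013.

[13] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *STOC*, 2001.

[14] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory of Computing*, vol. 6, 2010.

[15] Y. Jiang, J. Bigot, and S. Maabout, "Sensor selection on graphs via data-driven node sub-sampling in network time series," arXiv:2004.11815, 2020.

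[16] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *ICML*, 2011.

[17] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *COLT*, 2015.

[18] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[19] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *STOC*, 2011.

[20] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[21] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi, "An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem," in *SODA*, 2010.

[22] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *SODA*, 2019.

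[23] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.
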